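# Marginal Screening for Adaptive $L_p$ Regularization: The Sparsity Limit of $r$ Passes under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many relevant covariates can be found by repeated marginal regression, the screening step that precedes adaptive $L_p$ ($0<p<1$) estimation in high dimensions. The design $X$ is an $n\times l$ standard Gaussian matrix with $l\ge n^4$ and $\log l=o(n)$, and the noise is Gaussian with fixed positive variance. One design must serve all signals with at most $k$ nonzero coefficients, whose magnitudes range over a fixed interval $[b_1,b_2]$ with $0<b_1<b_2$. A procedure may compute $r$ adaptively chosen products $X^\top q$, inspect $l^{1/4}$ columns, and do unlimited computation. For each fixed $r$, we prove that the oracle property has its threshold at $k\asymp(n/\log l)^{1-1/(2r)}$. Above this order, every such procedure misses a relevant covariate of some signal. Below it, screening of least squares residuals followed by adaptive $L_p$ estimation succeeds for all signals.

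**Keywords:** Adaptive $L_p$ regularization · Oracle property · Marginal screening · Variable selection · Query lower bounds

## 1 Introduction

When covariates far outnumber observations, a selection method is judged both by its accuracy and by how often it must sweep through the covariates. The usual standard of accuracy is the oracle property [1], which asks that the estimator

- find the true support with probability tending to one, and
- share the limit law of least squares on that support.

Let $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times l}$ and $\beta$ has at most $k$ nonzero entries. The adaptive Lasso [2] and the $L_p$ penalty [3] attain the oracle property in low dimensions. For $l\gg n$, the papers [3, 4] start from the marginal coefficients $X^\top y/n$. Shi, He, Wu, Jin and Lu [5] take this route for the adaptive $L_p$ penalty. They threshold marginal coefficients in a loop until at most $n$ covariates remain, and then fit the survivors.

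Their condition (B3) requires every relevant covariate to be marginally visible. It bounds the irrelevant marginal coefficients only by $O(k/\sqrt n)$, and at that rate their condition (B4) forces $k=o(\sqrt n)$. We ask how far the best possible screening loop can go, without assuming marginal visibility.

Write $N=n/\log l$, and call one product $X^\top q$ a *pass*. Many methods use one pass per iteration, including residual-based iterated screening [6], stagewise matching pursuit [7], CoSaMP [8] and hard thresholding methods [9, 10]. On a Gaussian design, the standard analyses [8–10] contract the error by a factor of order $\sqrt{k/N}$ per iteration. For coefficients of comparable size, this gives support recovery in $r$ passes when $k\ll N^{r/(r+1)}$.

Less is known about lower bounds. The failure of particular greedy rules, and of a single marginal regression, is studied in [11, 12]. Garg, Kleinberg and Peng [13] show that any linear decoder needs about $k^2$ measurements. Chen, Li, Tian and Zhu [14] prove a $k^2$ bound for all estimators when the noise, as well as the signal, may depend on $X$. Our noise is independent of $X$, as in their partially adaptive model. Lower bounds for adaptive matrix-vector products are known for eigenvector problems [15] and for first-order methods with a signal independent of the design [16]. We know of no earlier bound for uniform support recovery that covers all procedures with $r\ge2$ passes.

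In this paper, we show that the optimal exponent is $1-1/(2r)$, under the assumptions given in the abstract. The successive limits are $N^{1/2},N^{3/4},N^{5/6},\dots$, each sharp up to a constant factor. For $r\ge2$ they exceed $N^{r/(r+1)}$. The main contribution is the lower bound, which holds however the queries are chosen. Its hard signals have positive and asymptotically equal coefficients.

The proof borrows the transfer from a planted model to a random one [17] and Gaussian conditioning on adaptive queries [15, 18]. The new ingredient is a construction in which covariates that have *already been found* keep concealing the others, through a small secret perturbation of their coefficients.

## 2 Preliminaries

Limits are taken as $n\to\infty$, and $l,k$ depend on $n$. The symbol $\to_p$ denotes convergence in probability over $X$. We write $X_j$ for a column, $X_A$ for a set of columns, $P_A$ for the projection onto their span, and $\hat\Sigma=X^\top X/n$. Unmarked norms are Euclidean or operator norms. Constants $C$ depend only on $b_1,b_2$, the noise level $\sigma$ and the penalty exponents $p,\gamma$.

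Let $J=\operatorname{supp}\beta$ and
$$\mathcal B_k=\{\beta\in\mathbb R^l:\ 1\le |J|\le k,\ \ b_1\le|\beta_j|\le b_2\text{ for }j\in J\}.$$
The bounds on the magnitudes correspond to (B5)(i) of [5]. We write $\mathbb P_\beta(\cdot\mid X)$ for probability over the noise and any random seed, with $X$ and $\beta$ fixed.

**Definition 2.1** (*Uniform Oracle Property*). An estimator $\hat\beta$ has the uniform oracle property on $\mathcal B_k$ if

1. $\inf_{\beta\in\mathcal B_k}\mathbb P_\beta(\operatorname{supp}\hat\beta=J\mid X)\to_p1$;
2. the supremum, over $\beta\in\mathcal B_k$ and unit vectors $\boldsymbol\alpha$, of the Kolmogorov distance between $N(0,1)$ and the law under $\mathbb P_\beta(\cdot\mid X)$ of
$$\sqrt n\,\boldsymbol\alpha^\top(\hat\beta_J-\beta_J)\big/\big(\sigma^2\boldsymbol\alpha^\top\hat\Sigma_{JJ}^{-1}\boldsymbol\alpha\big)^{1/2}$$
tends to zero in probability.

**Definition 2.2** (*$(r,d)$-Procedure*). An $(r,d)$-procedure receives $y$, the model parameters and an independent random seed. It accesses $X$ only through

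- at most $r$ *passes*, in which it chooses $q\in\mathbb R^n$ and receives $X^\top q$;
- at most $d$ *reads*, in which it chooses $j$ and receives $X_j$.

These operations may come in any order. Each choice, and the output, may be any measurable function of the information received so far.

We use three standard facts.

**(F1)** [19] For $u\le n$, all singular values of an $n\times u$ standard Gaussian matrix lie within $\sqrt u+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$.

**(F2)** Let $E$ have i.i.d. $N(0,\Gamma)$ rows. Let $q_1,\dots,q_t$ be orthonormal, with $q_s$ a function of $E^\top q_1,\dots,E^\top q_{s-1}$. Then the vectors $E^\top q_s$ are i.i.d. $N(0,\Gamma)$. Indeed, given the earlier answers, the component of $E$ orthogonal to the earlier queries keeps its original law.

**(F3)** [20, Theorems 5.1 and 5.14] Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R^t$ with mean zero and identity covariance is at least $2^{-8t}$ on the ball of radius $1/9$ about the origin.

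## 3 Methods

We work under the following conditions.

- **(A1)** The entries of $X$ are i.i.d. $N(0,1)$. The noise $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$ is fixed.
- **(A2)** The constants $0<b_1<b_2$ are fixed, $1\le k\le n\le l$, and $N=n/\log l\to\infty$.
- **(A3)** $l\ge n^4$.

**Theorem 3.1.** *Assume (A1)–(A3), and let $d=l^{1/4}$. Suppose that either*

*(i) $r\ge1$ is fixed and $k/N^{1-1/(2r)}\to\infty$, or*

*(ii) $r=r_n\ge1$ and $N^{1-1/(2r)}(\log N)^8\le\min(k,N)$.*

*Then every $(r,d)$-procedure that outputs a set $\hat J$ satisfies*
$$\inf_{\beta\in\mathcal B_k}\mathbb P_\beta\big(J\subseteq\hat J,\ |\hat J|\le d\ \big|\ X\big)\to_p0. \tag{3.1}$$
*In particular, no $(r,d)$-procedure has the uniform oracle property.*

Since $d\ge n$, even screening down to $n$ covariates fails. The theorem applies to the first $r$ iterations of the methods in [6–10], provided that they use at most $d$ columns in total. It also applies to any working-set solver for a penalized regression that evaluates the full gradient $r$ times and reads at most $d$ columns.

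**Theorem 3.2.** *Assume (A1) and (A2), and let $r=r_n\ge1$. Fix $0<p<1$ and $\gamma>0$, and let $\lambda^*\ge0$ satisfy $\lambda^*\sqrt{k/n}\to0$. If $k=o(N^{1-1/(2r)})$, then the $(r,n)$-procedure in Algorithm 1 has the uniform oracle property on $\mathcal B_k$.*

The marginal adaptive $L_p$ rule of [5] keeps a covariate when its absolute marginal coefficient exceeds a threshold set by the tuning parameter. Algorithm 1 applies such a threshold to least squares residuals, as in [6, 7].

---

**Algorithm 1.** Adaptive $L_p$ estimation with $r$ passes.

1. Set $A\leftarrow\emptyset$.
2. Repeat $r$ times:
   - Compute $a=X^\top(I-P_A)y/n$ by one pass.
   - Add to $A$ every $j$ with $|a_j|>b_1/2$.
   - If $|A|>n$, stop and output $0$. Otherwise read the new columns.
3. Let $\tilde\beta$ be least squares on $A$, and set $\hat J=\{j\in A:|\tilde\beta_j|>b_1/2\}$.
4. Output a minimizer $\hat\beta$, over vectors $b$ supported in $\hat J$, of
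$$\|y-Xb\|^2+\lambda^*\sum_{j\in\hat J}|\tilde\beta_j|^{-\gamma}|b_j|^p.$$

---

Substituting into the two theorems gives the following pass counts.

**Corollary 3.3.** *Assume (A1)–(A3), allow $l^{1/4}$ reads, and require the uniform oracle property.*

1. *Let $k=\lfloor N^a\rfloor$, where $1/2<a<1$ and $1/(2-2a)$ is not an integer. Then $\lceil1/(2-2a)\rceil$ passes are necessary and sufficient.*
2. *If $k\ge N/(\log N)^a$ for a fixed $a\ge0$, then more than $\log N/((2a+16)\log\log N)$ passes are necessary.*
3. *If $k=o(N)$, then $\lceil\log N\rceil$ passes are sufficient.*

The last statement shows that, for $k=o(N)$, the obstruction comes from the number of passes rather than from the sample size.

## 4 Results

In this section, we construct the hard example, prove that it defeats every procedure, and analyze Algorithm 1.

### 4.1 A Hard Example

Under the hypotheses of Theorem 3.1, there is an integer $m\to\infty$ such that, for large $n$,
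$$m\ge16r^2,\qquad 2r^2m^{2r-1}\le k,\qquad \Omega:=\Big(\frac{m^{2r}}{r^4N}\Big)^{1/2}\to\infty. \tag{4.1}$$

In case (i), take the largest $m$ satisfying the middle inequality.

In case (ii), we have $N^{1/(2r)}\ge(\log N)^8$, and hence $r\le\log N$. Take $m=\lceil(N\log^5N)^{1/(2r)}\rceil$. Then $m\ge(\log N)^8$ and $N\log^5N\le m^{2r}\le2N\log^5N$. It follows that $2r^2m^{2r-1}\le4N^{1-1/(2r)}\log^7N\le k$, and (4.1) holds.

In both cases $r=o(\log l)$, because $m^{2r-1}\le n$.

**Blocks.** The support consists of *target* blocks $T_0,\dots,T_r$ and *carrier* blocks $D_1,\dots,D_{r-1}$, of sizes
$$|T_0|=k_0=m^{2r-1},\qquad |T_t|=k_t=m^{2(r-t)}\ \ (t\ge1),\qquad |D_t|=h=(r+2)m^{2r-1}.$$
Its total size $k_*$ is at most $2r^2m^{2r-1}\le k\le l^{1/4}$. *Level $t$* consists of $T_t$ and, when it exists, $D_t$. Put $M_t=T_t\cup\dots\cup T_r$. We will show that $M_t$ is still unread after $t$ passes.

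**Secrets.** Let $\phi_1,\dots,\phi_{r-1}\in\mathbb R^h$ be independent. Each is a concatenation of independent vectors uniform on the sphere of radius $\sqrt{r+2}$ in $\mathbb R^{r+2}$. Set $\theta_t=\phi_t/\sqrt h$ and $\theta_0=\mathbf 1/\sqrt{k_0}$. Every $\theta_t$ is a unit vector whose squared entries are at most $m^{-(2r-1)}$.

**One row.** Fix the secrets. We define a centered Gaussian vector $(x_j)$ indexed by the support, from level $r$ to level $0$. A *fresh* variable is standard normal and independent of everything defined before it.

Let $\mu$ be a linear combination of earlier variables, with variance $\kappa^2<1$, and let $\theta$ be a unit vector. To *tilt a block $B$ by $(\mu,\theta)$* means to take a fresh scalar $g$ and a fresh vector $g'$, and to set
$$c=\mu+\sqrt{1-\kappa^2}\,g,\qquad x_B=c\,\theta+(I-\theta\theta^\top)g'.$$
Then $x_B$ is standard normal and $\theta^\top x_B=c$. We attach the subscript $t$ to these quantities at level $t$. Each level also has a variable $w_t$, with variance $v_t\le k_t$.

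*Level $r$.* The single variable in $T_r$ is fresh. Call it $w_r$.

*Levels $t=r-1,\dots,1$.* Let $x_{T_t}$ be fresh, and set
$$u_t=\sum_{j\in T_t}x_j,\qquad \tau_t=\sqrt{k_t/m},\qquad \alpha_t=\frac{\tau_t^2-v_{t+1}}{k_t}\in[0,1/m],\qquad \mu_t=-\frac{w_{t+1}+\alpha_tu_t}{\tau_t}.$$
Thus $\kappa_t^2=(v_{t+1}+\alpha_t^2k_t)/\tau_t^2\le2/m$. Tilt $D_t$ by $(\mu_t,\theta_t)$, and define
$$w_t=u_t+\tau_tc_t+w_{t+1}=(1-\alpha_t)u_t+\tau_t\sqrt{1-\kappa_t^2}\,g_t.$$
The last expression involves only fresh variables of level $t$. Moreover,
$$\tau_t\operatorname{Cov}(w_t,c_t)=-\alpha_t(1-\alpha_t)k_t+\tau_t^2(1-\kappa_t^2)=\tau_t^2-v_{t+1}-\alpha_tk_t=0.$$
Consequently $v_t=\operatorname{Cov}(w_t,u_t)=(1-\alpha_t)k_t\le k_t$.

*Level $0$.* Put $\mu_0=-w_1/\sqrt{k_0}$, so that $\kappa_0^2\le1/m$. Tilt $T_0$ by $(\mu_0,\theta_0)$, and define
$$w_0=\sum_{j\in T_0}x_j+w_1=\sqrt{k_0(1-\kappa_0^2)}\,g_0.$$

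All these variables are jointly Gaussian given the secrets, so the calculations establish the key property:

**(P)** *$w_t$ is independent of the collection formed by $x_{D_t}$, when it exists, and all variables of levels greater than $t$.*

**Coefficients.** Let $\bar b=(b_1+b_2)/2$. Set $\beta_j=\bar b$ on the targets and $\beta_{D_t}=\bar b(\mathbf 1+\tau_t\theta_t)$ on the carriers. Since $\|\tau_t\theta_t\|_\infty\le1/m$, these coefficients lie in $[b_1,b_2]$ for large $n$. Telescoping gives
$$\sum_j\beta_jx_j=\bar b\Big(w_0+\sum_{t=1}^{r-1}\mathbf 1^\top x_{D_t}\Big). \tag{4.2}$$

**The planted law $\mathbb Q$.** Draw the secrets, and then $n$ independent rows as above. Place the resulting $k_*$ columns at uniformly random distinct positions among the $l$ columns of $X$. Fill the other positions with independent standard Gaussian columns, and set $y=X\beta+\epsilon$. Then $\beta\in\mathcal B_k$. We identify each planted label with its position.

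**Lemma 4.1.** *For every value of the secrets, the covariance $\Sigma$ of a planted row satisfies $\|\Sigma-I\|\le1/2$. The total variation distance between the law of $X$ under $\mathbb Q$ and its law under (A1) tends to zero.*

*Proof.* Adding a fresh block does not change $\|\Sigma-I\|$. Adding a tilted block to variables with covariance $\Sigma'$ adds an identity diagonal block and an off-diagonal block of norm at most $\kappa\|\Sigma'\|^{1/2}$. Inductively this norm is at most $2/\sqrt m$. There are $r$ tilted blocks, and $2r/\sqrt m\le1/2$. This proves the first claim.

For the second, fix the secrets and list the planted variables in their order of construction. Let $\nu_j$ be the variance of $x_j$ given its predecessors. It equals $1$ for a fresh variable. Given the earlier blocks, a tilted block has covariance $I-\kappa^2\theta\theta^\top$, with inverse $I+\kappa^2\theta\theta^\top/(1-\kappa^2)$. Conditioning on more variables only reduces the variance, so
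$$\nu_j^{-1}\le1+\frac{\kappa^2\|\theta\|_\infty^2}{1-\kappa^2}\le1+4m^{-2r}.$$

Let $L_j$ be the density of the $j$th planted column given its predecessors, relative to $N(0,I_n)$. Under $N(0,1)$, the likelihood ratio of $N(\xi,\nu)$ has second moment
$$\{\nu(2-\nu)\}^{-1/2}e^{\xi^2/(2-\nu)}.$$
Here the conditional mean $\xi$ has law $N(0,1-\nu_j)$, and averaging over it gives $1/\nu_j$. The second moment of $L_j$, averaged over the predecessors, is therefore
$$\nu_j^{-n}\le\exp(4nm^{-2r})=l^{o(1)}.$$

Now plant the columns one at a time. Given the first $j-1$ columns and their positions, planting the next multiplies the density of the remaining columns by the average of $L_j$ over those $l-j+1$ columns. By Cauchy–Schwarz, this changes the law by at most $\frac12\{\nu_j^{-n}/(l-k_*)\}^{1/2}$ in total variation. The sum over $j$ is at most $k_*l^{-1/2+o(1)}\to0$, uniformly in the secrets. ∎

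The secrets have fixed norm and flat entries, which Lemma 4.1 needs. The next lemma shows that their low-dimensional projections are also smooth.

**Lemma 4.2.** *Let $F\in\mathbb R^{h\times t}$ be a fixed matrix with orthonormal columns, where $1\le t\le r$. Then $F^\top\phi_i$ has a density $f$ satisfying $f(z)\le(Cr)^re^{-\|z\|^2/8}$.*

*Proof.* The contribution of each spherical piece of $\phi_i$ to $F^\top\phi_i$ depends only on its projection onto some $r$-dimensional subspace. Such a projection of the uniform law on a sphere in $\mathbb R^{r+2}$ is uniform on a ball. Thus $F^\top\phi_i$ is a linear image of the uniform law on a product of balls. It has mean zero and identity covariance, so (F3) applies.

Each even moment of a linear functional of a spherical piece is at most the corresponding Gaussian moment. Hence $\mathbb Ee^{a^\top\phi_i}\le e^{\|a\|^2/2}$ for all $a$.

By log-concavity and (F3), $f\ge(2^{-8t}f(z))^{1/2}$ on the ball of radius $1/18$ about $z/2$. This ball has volume at least $(9\sqrt t)^{-t}$. A Chernoff bound in the direction of $z$ gives
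$$(2^{-8t}f(z))^{1/2}(9\sqrt t)^{-t}\le\exp\Big\{-\tfrac12\big(\|z\|/2-1/18\big)_+^2\Big\}.$$
Square this inequality and use $(\|z\|/2-1/18)_+^2\ge\|z\|^2/8-1$. ∎

### 4.2 Failure of Every Procedure

All probabilities in this subsection are under $\mathbb Q$ unless stated otherwise. By Gram–Schmidt, we may assume that the procedure makes exactly $r$ passes, with orthonormal queries $q_1,\dots,q_r$. If $|\hat J|\le d$, we let it read $\hat J$ at the end. It then reads at most $2d$ columns.

Let $\mathcal R_t$ be the set of columns read while at most $t$ passes have been made, with $\mathcal R_{-1}=\emptyset$. Define
$$\mathcal E_t=\{\mathcal R_t\cap M_t=\emptyset\},\qquad Z_{j,t}=\sum_{s\le t}(X_j^\top q_s)^2,$$
and let $\mathcal E_{-1}$ be the sure event.

We first show that no strategy can locate a column whose answers have all been small.

**Lemma 4.3.** *Uniformly over planted labels $j$ and $0\le t\le r$,*
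$$\mathbb Q\big(j\in\mathcal R_t\setminus\mathcal R_{t-1},\ Z_{j,t}\le0.6\log l\big)\le l^{-0.45+o(1)}.$$

*Proof.* The event is unchanged if a read of column $j$ returns zero, so consider this modified run. Condition on the secrets, the positions, the seed, $y$ and all other columns. Then $X_j$ is Gaussian with covariance $\nu I_n$, where Lemma 4.1 gives
$$\nu^{-1}=(\Sigma^{-1})_{jj}+\beta_j^2/\sigma^2\le C_0:=2+b_2^2/\sigma^2.$$

The event is now determined by $z=(X_j^\top q_s)_{s\le t}$. By (F2), each $z_s$ is normal with variance $\nu$ given its predecessors. The density of $z$ is therefore at most $(C_0/2\pi)^{t/2}$. On $\{\|z\|^2\le0.6\log l\}$, this is at most $C_0^{t/2}l^{0.3}$ times the standard normal density.

The standard normal law is the law of $z$ in a second experiment, in which $X_j$ is replaced by an independent standard Gaussian column and $y$ is left unchanged. In that experiment, given the other planted positions, the position of $j$ is uniform among $l-k_*+1$ possibilities and independent of the matrix, $y$ and the seed. So it is read with probability at most $2d/(l-k_*)$.

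Since $r=o(\log l)$, the required probability is at most $C_0^{r/2}l^{0.3}\cdot2d/(l-k_*)=l^{-0.45+o(1)}$. ∎

Next we show that a procedure which has not read $M_{t-1}$ cannot obtain a large answer from $M_t$.

**Lemma 4.4.** *Uniformly over $1\le t\le r$,*
$$\mathbb Q\Big(\mathcal E_{t-1}\cap\big\{\max_{j\in M_t}Z_{j,t}>0.6\log l\big\}\Big)=o(1/r).$$

*Proof.* Modify the run so that every read in $M_{t-1}$ returns zero. On $\mathcal E_{t-1}$ this does not change $q_1,\dots,q_t$. It suffices to bound $\max_{j\in M_t}Z_{j,t}$ in the modified run.

*Step 1: the revealed information is independent of the remaining secrets.* Let $H=\{i:\max(1,t-1)\le i\le r-1\}$ and $\phi_H=(\phi_i)_{i\in H}$. Let $\mathcal V$ consist of the positions, the seed, $y$, every column outside $M_{t-1}$, and the secrets $\phi_i$ with $i\notin H$.

In a single row, let $U$ list the variables $x_j$ of levels at most $t-2$, together with the response minus $\bar b\sum_{i\in H}\mathbf 1^\top x_{D_i}$. Knowing the response and the planted variables outside $M_{t-1}$ is equivalent to knowing $U$ and $(x_{D_i})_{i\in H}$.

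By the construction and (4.2), $U$ is a linear function of $w_{t-1}$, the noise, and the fresh variables of levels at most $t-2$. Its coefficients do not involve $\phi_H$. Given the secrets, (P) therefore shows that
$$U\text{ is independent of }\big(x_{M_t},(x_{D_i})_{i\in H}\big). \tag{4.3}$$

Each $x_{D_i}$ is a function of $w_{i+1}$ and fresh variables of level $i$. By (P) again, the carriers are mutually independent standard normal vectors. Thus the conditional law of $\mathcal V$ does not depend on $\phi_H$. In other words, $\mathcal V$ and $\phi_H$ are independent.

*Step 2: the form of the answers.* The joint law of $(x_{M_{t-1}},U,(c_i)_{i\in H})$ does not involve $\phi_H$, and this vector is independent of $(g_i')_{i\in H}$. Gaussian regression on $U$ and the carriers gives
$$x_{M_{t-1}}=GU+\sum_{i\in H}\psi_ic_i+e,\qquad e\sim N(0,\Gamma),$$
where $e$ is independent of the regressors, and $G,\psi_i,\Gamma$ do not depend on $\phi_H$.

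The planted row and its response have a nonsingular joint covariance, so $\Gamma$ is nonsingular. Also $\Gamma_{jj}\le1$. By (4.3), the rows of $G$ indexed by $M_t$ vanish. For $j\in M_t$, the variable $x_j$ is fresh and hence independent of $g_i$. Therefore
$$|\psi_{ij}|=|\operatorname{Cov}(x_j,c_i)|=|\operatorname{Cov}(x_j,\mu_i)|\le\sqrt{2/m}. \tag{4.4}$$

Stack the $n$ copies of $U$ and $e$ as the rows of matrices $\mathbf U$ and $E$. The answers $\rho_s=X_{M_{t-1}}^\top q_s$ satisfy
$$\rho_s=G\mathbf U^\top q_s+h^{-1/2}\sum_{i\in H}\psi_i\,\phi_i^\top X_{D_i}^\top q_s+E^\top q_s. \tag{4.5}$$
Given $\mathcal V$, the query $q_s$ is a function of $\rho_1,\dots,\rho_{s-1}$. By (F2), given $\mathcal V$ and $\phi_H$, the vectors $E^\top q_s$ are i.i.d. $N(0,\Gamma)$.

*Step 3: the queries cannot align with the secrets.* This step is needed only when $H$ is nonempty. Fix $\mathcal V$. For $i\in H$, apply Gram–Schmidt to $X_{D_i}^\top q_1,\dots,X_{D_i}^\top q_t$. In a degenerate step, choose a new orthogonal direction by a fixed rule. This gives orthonormal vectors $f_{i1},\dots,f_{it}$, where $f_{is}$ depends only on $\rho_1,\dots,\rho_{s-1}$.

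Put $\zeta_{is}=f_{is}^\top\phi_i$. The array $\zeta=\zeta(\phi_H,\rho)$ has at most $r^2$ entries, and
$$\phi_i^\top X_{D_i}^\top q_s=\sum_{s'\le s}\zeta_{is'}\,f_{is'}^\top X_{D_i}^\top q_s. \tag{4.6}$$

Let $\varphi_\Gamma$ be the $N(0,\Gamma)$ density. For a deterministic array $z$, define
$$K(\rho\mid z)=\prod_{s=1}^t\varphi_\Gamma\Big(\rho_s-G\mathbf U^\top q_s-h^{-1/2}\sum_{i\in H}\psi_i\sum_{s'\le s}z_{is'}f_{is'}^\top X_{D_i}^\top q_s\Big).$$
Integrating successively over $\rho_t,\dots,\rho_1$ shows that $\int K(\rho\mid z)\,d\rho=1$ for every $z$. By (4.5) and (4.6), the density of $\rho$ given $\mathcal V$ and $\phi_H$ is $K(\rho\mid\zeta(\phi_H,\rho))$.

For a *fixed* value of $\rho$, the vectors $f_{is}$ are fixed. By Step 1 and Lemma 4.2, the array $\zeta(\phi_H,\rho)$ then has density at most $\bar f(z)=(Cr)^{r^2}e^{-\|z\|^2/8}$. With $S=\{z:\|z\|^2>r^3\Omega\}$, Tonelli's theorem gives
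$$
\begin{aligned}
\mathbb Q(\zeta\in S\mid\mathcal V)
&=\int\mathbb E_{\phi_H}\big[\mathbf 1_S(\zeta(\phi_H,\rho))\,K(\rho\mid\zeta(\phi_H,\rho))\big]\,d\rho\\
&\le\int\!\!\int_S\bar f(z)K(\rho\mid z)\,dz\,d\rho=\int_S\bar f(z)\,dz\\
&\le(Cr)^{r^2}e^{-r^3\Omega/16}=o(1/r).
\end{aligned}
$$

*Step 4: the size of the answers.* Since $h\le n$, (F1) gives $\max_i\|X_{D_i}\|\le3\sqrt n$ except with probability $2re^{-n/2}=o(1/r)$. Suppose that this bound holds and that $\zeta\notin S$.

Fix $j\in M_t$. The first term of (4.5) vanishes in coordinate $j$. By (4.4) and (4.6), the second has absolute value at most $3\sqrt{2nr/(mh)}\,\|\zeta\|$. Since $mh\ge rm^{2r}$, the sum of its squares over $s\le t$ is at most
$$\frac{18r^2n}{mh}\,r^3\Omega\le\frac{18r^4n\,\Omega}{m^{2r}}=\frac{18\log l}{\Omega}=o(\log l).$$

For the third term, a Chernoff bound with parameter $0.48$ gives
$$\mathbb Q\Big(\max_{j\in M_t}\sum_{s\le t}(E^\top q_s)_j^2>0.55\log l\Big)\le k_*5^rl^{-0.264}=o(1/r).$$
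Outside these exceptional events, the triangle inequality gives $Z_{j,t}\le0.6\log l$ for all $j\in M_t$ and large $n$. ∎

*Proof of Theorem 3.1.* On $\mathcal E_{t-1}\setminus\mathcal E_t$, some $j\in M_t$ belongs to $\mathcal R_t\setminus\mathcal R_{t-1}$. Since $Z_{j,0}=0$, Lemmas 4.3 and 4.4 give
$$\mathbb Q(\mathcal E_r^c)\le\sum_{t=0}^r\mathbb Q(\mathcal E_{t-1}\setminus\mathcal E_t)\le(r+1)k_*l^{-0.45+o(1)}+o(1)\to0.$$
On $\mathcal E_r$, the relevant column in $T_r$ is never read, so the event in (3.1) fails.

Let $\pi(X)$ be the infimum in (3.1). It is measurable, because Gaussian noise makes the probability continuous in $\beta$. The planted signal lies in $\mathcal B_k$, so $\mathbb E_{\mathbb Q}\pi(X)\le\mathbb Q(\mathcal E_r^c)\to0$. By Lemma 4.1, $\mathbb E\pi(X)\to0$ under (A1) as well. This proves (3.1).

Finally, take $\hat J=\operatorname{supp}\hat\beta$ and use $k\le d$ to rule out the uniform oracle property. ∎

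### 4.3 Recovery below the Threshold

*Proof of Theorem 3.2.* Put $\Delta=k/N\to0$ and $\eta=X^\top\epsilon/n$. Apply (F1) with $x=2\sqrt{u\log l}$ to every set of $u\le3k$ columns. A union bound shows that, with probability tending to one,
$$\|\hat\Sigma_{BB}-I\|\le C\sqrt{|B|/N}\qquad\text{whenever }|B|\le3k. \tag{4.7}$$
For every such $X$, we have $\|\eta\|_\infty\le C/\sqrt N$ with conditional probability at least $1-2/l$. Neither event involves $\beta$. We work on both and fix any $\beta\in\mathcal B_k$.

*One pass.* Suppose that the current set satisfies $|A|\le2k$. Put $M=J\setminus A$ and $s=|M|$, and define
$$B^*=\{j\notin A:|a_j-\beta_j|\ge b_1/2\}.$$
This set contains every irrelevant covariate added in the pass and every relevant covariate still missing after it.

For a nonempty $B\subseteq B^*$ of size $u\le k$,
$$a_B-\beta_B=(\hat\Sigma-I)_{BM}\beta_M-\hat\Sigma_{BA}\hat\Sigma_{AA}^{-1}\big(\hat\Sigma_{AM}\beta_M+\eta_A\big)+\eta_B.$$
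Since $A$ is disjoint from $B$ and $M$, (4.7) bounds both $\|\hat\Sigma_{BA}\|$ and $\|\hat\Sigma_{AM}\|$ by $C\sqrt\Delta$. Taking squared norms gives
$$u\le C\Big\{\frac{(u+s)s}{N}+\Delta^2s+\Delta^2+\frac uN\Big\}.$$
Each of $us/N$, $\Delta^2$ and $u/N$ is at most $\Delta u$, and can be absorbed into the left side. For a constant $C_1\ge1$, we obtain
$$u\le C_1(s/N+\Delta^2)s. \tag{4.8}$$
The right side is $o(k)$. Hence $B^*$ has no subset of size $k$, and (4.8) holds with $u=|B^*|$.

*All passes.* Put $\delta=2C_1\Delta$. By (4.8), the first pass has $|B^*|\le k\delta$. In every later pass $s\le k\delta$, so
$$C_1(s/N+\Delta^2)\le C_1(\Delta\delta+\Delta^2)\le\delta^2.$$
By induction, pass $t$ has $|B^*|\le k\delta^{2t-1}$. The requirement on $A$ is preserved, since $|A|\le k+k\sum_{t\ge1}\delta^{2t-1}\le2k$. After $r$ passes, the number of missing relevant covariates is at most
$$k\delta^{2r-1}\le\big(2C_1k/N^{1-1/(2r)}\big)^{2r}<1.$$
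Thus $J\subseteq A$. It follows that $\|\tilde\beta-\beta_A\|=\|\hat\Sigma_{AA}^{-1}\eta_A\|\le C\sqrt\Delta$, and so $\hat J=J$.

*The final fit.* Let $\beta^o$ be least squares on $J$. It also satisfies $\|\beta^o-\beta_J\|\le C\sqrt\Delta$, so $|\beta_j^o|\ge b_1/2$ on $J$. For $x\ne0$ and any $x'$, we have $|x|^p-|x'|^p\le|x|^{p-1}|x-x'|$. Comparing the objective at $\hat\beta$ and $\beta^o$ therefore gives
$$\frac n2\|\hat\beta_J-\beta^o\|^2\le\lambda^*\sum_{j\in J}|\tilde\beta_j|^{-\gamma}\big(|\beta_j^o|^p-|\hat\beta_j|^p\big)\le C\lambda^*\sqrt k\,\|\hat\beta_J-\beta^o\|.$$
Hence $\sqrt n\,\|\hat\beta_J-\beta^o\|\le C\lambda^*\sqrt{k/n}\to0$, and in particular $\operatorname{supp}\hat\beta=J$.

Given $X$, the statistic of Definition 2.1 with $\beta^o$ in place of $\hat\beta_J$ is exactly standard normal. By (4.7), its denominator is at least $\sigma/\sqrt2$. All the bounds are uniform in $\beta$ and $\boldsymbol\alpha$, so both parts of the definition follow. ∎

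## 5 Concluding Remarks

Under (A1)–(A3), repeated screening extends the square-root sparsity range of [5] to order $(n/\log l)^{1-1/(2r)}$ for each fixed $r$. No choice of penalty, weights or queries does better with $r$ passes and $l^{1/4}$ reads. This does not contradict [5], whose theorems assume that the relevant covariates are marginally visible.

The lower bound concerns guarantees that hold for all signals on one design, and its hard signal depends on that design. It does not cover methods that preprocess the whole matrix or multiply $X$ by dense vectors. We leave these access models, and dimensions below $n^4$, open.
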